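# The Neurovariety of a Polynomial Group Convolutional Network Determines the Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neurovariety of a polynomial group convolutional neural network (PGCNN) over a finite group $G$ has a dimension that does not depend on the multiplication in $G$. We ask how much of the group the rest of its geometry retains, and show that it retains everything. For a nontrivial group $G$, depth $L\ge2$ and activation degree $r\ge2$, the neurovariety, as an abstract affine variety, determines $G$, $L$ and $r$. Given $L$ and $r$, the group can be read from the fundamental forms of order at most $\lceil r/2\rceil+1$ at one general point, and this order is optimal. In particular, the second fundamental form determines the group when the activation is quadratic. The birational type does not determine the group. It is governed by Noether's problem, and some of these neurovarieties are not rational.

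**Contents.** 1 Introduction · 2 Preliminaries on fundamental forms and finite groups · 3 Polynomial group convolutional neural networks · 4 Main results on neurovarieties of PGCNNs · 5 Conclusion and Outlook · A Proof of Proposition 3.2 · B Proof of Proposition 4.2

## 1 Introduction

Equivariant architectures build a symmetry group into a neural network by tying its weights together. The basic example is the group convolutional network [CW16], whose linear layers are convolutions over a group $G$.

Neuroalgebraic geometry [KTB19, MSM+25] studies an architecture through its *neuromanifold*, the set of all functions that it computes. For a polynomial activation, the Zariski closure of this set is an algebraic variety, the *neurovariety*. The aim is to explain properties of the architecture by invariants of this variety. It is therefore natural to ask which features of the architecture the variety remembers.

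Hendi, Persson and Larfors [HPL26] began this study for convolutional networks over an arbitrary finite group $G$, with $L$ layers and activation $z\mapsto z^r$. They proved that the neurovariety has dimension $L(|G|-1)+1$, and emphasized that the group structure plays no role in this number.

In this paper we ask whether two different groups can have the same neurovariety. Dimension is a first-order invariant, so we also ask at which order of differentiation the group becomes visible.

**Our contribution.**

1. We prove that the neurovariety, with its embedding and parametrization forgotten, determines the group, the depth and the activation degree. This holds for all nontrivial finite groups, all $L,r\ge2$, and all fields of characteristic zero; see Theorem 4.6.

2. We show that the fundamental forms of order at most $\lceil r/2\rceil+1$ at a single general point determine $G$; see Theorem 4.3. For $r=2$, this says that the extrinsic curvature at one point encodes the group.

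3. We show that this order is optimal for every $L$ and $r$. The forms of lower order depend on $G$ only through $|G|$ and, for odd $r$, the number of involutions; see Theorem 4.1.

4. We obtain the same reconstruction of $G$ for the Kronecker parametrization $\varphi$ of [HPL26]; see Corollary 4.7.

5. Finally, we deduce the birational type from the identifiability theorem of [HPL26]. Over $\mathbb C$, the neurovariety is rational for abelian groups, and is not even stably rational for certain $p$-groups; see Theorem 4.8.

Reconstruction does not follow from identifiability. The latter recovers the weights of one function within a known architecture, whereas an isomorphism of neurovarieties comes with no map between inputs or between weights. Nor is it enough to recover the algebra of filters, since $\mathbb C[G]\cong\mathbb C^n$ for every abelian group of order $n$.

**Related works.** The closest work is [HPL26]. We use its theorems on the dimension and the general fiber. We also borrow its method of computing at the identity filters and applying semicontinuity, which has a precedent in [FRWY25].

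For ordinary polynomial convolutional networks, Shahverdi et al. [SMK25] showed that the neurovariety is birational to a Segre–Veronese variety, and hence rational. Graziani [Gra26] used the linear spaces swept out by the last layer to study Euclidean distance degrees of fully connected networks. In [SMBK26], identifiability is used to pass from equivariance of a network to equivariance of its layers. These works take the architecture as given. To our knowledge, recovering the group from the neurovariety has not been considered.

Our question has a classical relative. Formanek and Sibley [FS91] proved that the group determinant determines the group. Hoehnke and Johnson [HJ92] showed that the 1-, 2- and 3-characters suffice, while the 1- and 2-characters do not [JS93]. Those results use coordinates indexed by the group elements. Up to a linear change of variables, the complex group determinant remembers only the degrees of the irreducible representations. Our results allow arbitrary changes of coordinates.

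Our tools come from projective differential geometry [GH79]. Fundamental forms have been used before to recognize homogeneous varieties, for example by Landsberg [Lan99].

**Notation.** Throughout, $G$ is a finite group of order $n\ge2$ with identity $e$, and $G^*=G\setminus\{e\}$. We fix $L,r\ge2$ and put
$$d=r^{L-1},\qquad k=\lceil r/2\rceil .$$
Note that $k<r$. The space of forms of degree $d$ in the variables $x_g$, $g\in G$, is $S_d$. Angle brackets denote linear span, and *general* means in a nonempty Zariski open set. We work over $\mathbb C$, except where an arbitrary field $\mathbb K$ of characteristic zero is mentioned.

## 2 Preliminaries on fundamental forms and finite groups

### 2.1 Fundamental forms

Let $X$ be an irreducible affine cone in a vector space. Let $T$ be the tangent space of $\mathbb PX$ at a smooth point. Choose a holomorphic map $t\mapsto f(t)\in X$ such that $t\mapsto[f(t)]$ is a chart of $\mathbb PX$ centered at that point.

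**Definition 2.1.** The *osculating space* $O^j$ is the span of the partial derivatives of $f$ at $0$ of order at most $j$. The *fundamental form of order $j$* is the surjection
$$F_j:\operatorname{Sym}^jT\to O^j/O^{j-1},\qquad \partial_{i_1}\cdots\partial_{i_j}\mapsto(\partial_{i_1}\cdots\partial_{i_j}f)(0).$$
A subspace $P\subset T$ is *isotropic* if $F_2(v^2)=0$ for all $v\in P$.

By the chain and product rules, $\ker F_j$ does not depend on the choice of $f$.

**Definition 2.2.** Two cones with chosen points have *the same fundamental forms up to order $j$* if some linear isomorphism $T\to T'$ carries $\ker F_i$ onto $\ker F_i'$ for all $i\le j$.

A linear isomorphism of cones preserves all fundamental forms. The following result lets us use them for abstract isomorphisms too.

**Lemma 2.3** (Bell–Zhang [BZ17, Theorem 0.1]). *If two connected graded algebras, finitely generated in degree one, are isomorphic as algebras, then they are isomorphic as graded algebras.*

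Thus, if two affine cones are isomorphic as varieties, then a linear isomorphism between their spans carries one onto the other.

### 2.2 Elements of order at least three

Let $G_0$ be the subgroup generated by the elements of order at least three. It is the Hughes subgroup for the prime $2$, and the following fact is well known.

**Lemma 2.4.** *The order of $G$ and the isomorphism type of $G_0$ determine $G$.*

*Proof.* If $G_0=G$, there is nothing to prove. If $G_0$ is trivial, then $G$ is an elementary abelian $2$-group.

Otherwise, take $s\notin G_0$ and $g\in G_0$. Both $s$ and $sg$ are involutions, so $sgs=g^{-1}$. The product of two elements outside $G_0$ therefore centralizes $G_0$. It cannot also invert $G_0$, which has an element of order at least three, so it lies in $G_0$. Hence $G=G_0\rtimes\mathbb Z_2$, with $\mathbb Z_2$ acting by inversion. ∎

## 3 Polynomial group convolutional neural networks

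### 3.1 Neurovarieties of PGCNNs

We write $*$ for the product in the group algebra and $\sigma_r$ for the coordinatewise $r$th power.

**Definition 3.1** ([HPL26]). The PGCNN with filters $\theta=(\theta_1,\dots,\theta_L)\in\mathbb K[G]^L$ is
$$\Phi_\theta(x)=\sigma_r\bigl(\cdots\sigma_r(x*\theta_1)\cdots*\theta_{L-1}\bigr)*\theta_L .$$
By equivariance, it is determined by its coordinate $\Phi_\theta(e)\in S_d$. The *neurovariety* $\mathcal V(G,L,r)\subset S_d$ is the Zariski closure of the set of these forms.

The neurovariety is an irreducible cone of dimension $L(n-1)+1$ [HPL26, Theorem 4.3]. Taking $\theta_2=\dots=\theta_L=e$ gives every $d$th power of a linear form, so it spans $S_d$.

Put $a_l(h)=\theta_l(h^{-1})$. Then the network is given by the recursion
$$p^{(0)}_g=x_g,\qquad q^{(l)}_g=\sum_{h\in G}a_l(h)\,p^{(l-1)}_{gh},\qquad p^{(l)}_g=\bigl(q^{(l)}_g\bigr)^r .$$
Writing $p_g=p_g^{(L-1)}$, we have $\Phi_\theta(e)=\sum_g a_L(g)p_g$.

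The group acts on $S_d$ by $g\cdot x_h=x_{gh}$, and $g\cdot p_h=p_{gh}$. If $a_L$ is invertible, the operator $\sum_ga_L(g)g$ is therefore a linear automorphism of the neurovariety that takes $p_e$ to $\Phi_\theta(e)$. So, to study a general point, we may take $a_L=e$ and $a=(a_1,\dots,a_{L-1})$ general.

### 3.2 Local coordinates

Introduce variables $t_{l,h}$ for $1\le l\le L$ and $h\in G^*$, and replace $a_l$ by $(e+\sum_ht_{l,h}h)*a_l$. The recursion and its output become
$$p^{(l)}_g=\Bigl(q^{(l)}_g+\sum_{h\in G^*}t_{l,h}\,q^{(l)}_{gh}\Bigr)^r,\qquad f(t)=p_e+\sum_{g\in G^*}t_{L,g}\,p_g .\tag{1}$$
Let $T$ have basis $\partial_{l,h}=\partial/\partial t_{l,h}$. We write
$$u_h=\partial_{L-1,h},\qquad b_h=\partial_{L,h},\qquad U=\langle u_h\rangle,\qquad B=\langle b_h\rangle,$$
with the convention $b_e=0$. We put $T^+=U\oplus B$ and $T^-=\langle\partial_{l,h}:l\le L-2\rangle$.

A monomial $m$ in the $\partial_{l,h}$ with $l<L$ is *shallow* if it involves only the $u_h$, and *deep* otherwise. The monomial $1$ is shallow. We denote the corresponding derivative at $t=0$ by $D_m$. With $y_g=q_g^{(L-1)}|_{t=0}$, we have
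$$D_mp_g=\frac{r!}{(r-j)!}\;y_g^{\,r-j}\,y_{gh_1}\cdots y_{gh_j}\qquad\text{for }m=u_{h_1}\cdots u_{h_j},\ j\le r.\tag{2}$$
Let $Z\subset S_d$ be the span of the monomials of degree $r$ in the $y_g$.

The next proposition says that, up to order $k$, all relations among derivatives come from the last two layers.

**Proposition 3.2.** *For general $a$, the following vectors together form a linearly independent family:*

- *the monomials of degree $r$ in the $y_g$;*
- *the derivatives $D_mp_g$, where $g\in G$ and $m$ is deep of degree at most $k$.*

*Proof.* The condition is open, and we verify it at $a=(e,\dots,e)$ by comparing base-$r$ expansions of exponents. See Appendix A. ∎

In particular, $f(0)$ and the $L(n-1)$ first derivatives of $f$ are independent. Hence (1) is a chart at a general point of $\mathbb P\mathcal V(G,L,r)$, with tangent space $T$.

**Example 3.3.** Let $r=2$ and $v=\sum s_hu_h+\sum c_gb_g\in T^+$. The quadratic term of $f$ in the direction $v$ is
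$$\Bigl(\sum_h s_hy_h\Bigr)^2+2\sum_{g,h}c_gs_h\,y_gy_{gh}.$$
By Proposition 3.2, $Z\cap O^1$ is spanned by the $y_g^2$ and the $y_ey_g$. Therefore $F_2(v^2)=0$ if and only if all the quadrics
$$Q_{g,h}=s_gs_h+c_g\,s_{g^{-1}h}+c_h\,s_{h^{-1}g}\qquad(g\ne h\text{ in }G^*)\tag{3}$$
vanish at $v$.

## 4 Main results on neurovarieties of PGCNNs

We first compute the fundamental forms of low order and use them to locate $B$ inside $T$. We then extract the group from the next form. All fundamental forms are taken at general points.

### 4.1 Fundamental forms of low order

**Theorem 4.1.** *Let $2\le j\le k$. Then $\ker F_j=\operatorname{Sym}^2B\cdot\operatorname{Sym}^{j-2}T$, unless $r$ is odd and $j=k$. In that case,*
$$\ker F_k=\operatorname{Sym}^2B\cdot\operatorname{Sym}^{k-2}T+\bigl\langle u_h^k-k\,b_h\,u_{h^{-1}}^{k-1}:h\in G^*\bigr\rangle .$$
*Consequently, for fixed $L$ and $r$, the fundamental forms up to order $k$ depend only on $|G|$ when $r$ is even, and only on $|G|$ and the number of involutions when $r$ is odd.*

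*Proof.* The map $f$ is affine in the $t_{L,g}$, so derivatives involving two directions from $B$ vanish. The other derivatives of order at most $j$ are the $D_mp_e$ with $\deg m\le j$, and the $D_mp_g$ with $g\in G^*$ and $\deg m\le j-1$.

By Proposition 3.2, all relations among them come from coincidences among the monomials (2). For fixed $g$, these monomials are distinct. A coincidence between $(g,m)$ and $(g',m')$ with $g\ne g'$ requires
$$(r-\deg m)+(r-\deg m')\le r .$$
Since $\deg m+\deg m'\le 2j-1$, this forces $r=2k-1$ and $j=k$. The common monomial is then $y_e^{k-1}y_h^k$ for some $h\in G^*$. It comes from $u_h^k$ and from $b_hu_{h^{-1}}^{k-1}$, with coefficients in the ratio $k:1$.

These kernels involve the group only through the permutation $h\mapsto h^{-1}$ of $G^*$, and only for odd $r$. The last assertion follows. ∎

For example, $\mathbb Z_9$ and $\mathbb Z_3\times\mathbb Z_3$ give the same fundamental forms up to order $k$, for every $L$ and $r$.

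### 4.2 Directions of the last layer

**Proposition 4.2.**

1. *The largest dimension of an isotropic subspace of $T$ is $n-1$, except when $n=r=2$, where it is $2$.*
2. *If $r\ge3$ and $n\ge3$, or if $r=2$ and $n\ge6$, then $B$ is the only isotropic subspace of dimension $n-1$.*
3. *For $r=2$, there are exactly two isotropic subspaces of dimension $3$ when $G=\mathbb Z_4$, and at least four when $G=\mathbb Z_2\times\mathbb Z_2$.*

*Proof.* For $r\ge4$, Theorem 4.1 gives $\ker F_2=\operatorname{Sym}^2B$. Thus $F_2(v^2)=0$ exactly when $v\in B$.

For $r=3$, we have $\ker F_2=\operatorname{Sym}^2B+\langle u_h^2-2b_hu_{h^{-1}}\rangle$. Suppose that $v^2\in\ker F_2$ and $v\notin B$. Reducing modulo $B$ shows that, after scaling, $v=u_h+b$ for some $h\in G^*$ and $b\in B$. Then $u_hb=-b_hu_{h^{-1}}$, so $h=h^{-1}$ and $b=-b_h$. The isotropic vectors thus form the union of $B$ and finitely many lines, which gives the claims.

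The case $r=2$ is harder and is proved in Appendix B. ∎

### 4.3 Reconstruction of the group

**Theorem 4.3.** *If $\mathcal V(G,L,r)$ and $\mathcal V(G',L,r)$ have the same fundamental forms up to order $\lceil r/2\rceil+1$ at general points, then $G\cong G'$.*

*Proof.* We construct the isomorphism type of $G$ from $T$ and the kernels of $F_2,\dots,F_{k+1}$.

The dimension of $T$ gives $n$, which settles $n=2,3,5$. Proposition 4.2(3) settles $n=4$, $r=2$. In all other cases, Proposition 4.2(2) recovers $B$. Since $F_{k+1}$ vanishes on multiples of $\operatorname{Sym}^2B$, we also recover the map
$$\beta:\operatorname{Sym}^k(T/B)\to\operatorname{Hom}(B,\,O^{k+1}/O^k),\qquad\beta(m)b=F_{k+1}(bm).$$
Propositions 4.4 and 4.5 below recover $G$ from $\beta$ and $F_2$. ∎

Both propositions use the following description of $\beta$. For a shallow monomial $m=u_{h_1}\cdots u_{h_k}$, put
$$z(m)=y_e^{\,r-k}y_{h_1}\cdots y_{h_k}.$$
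Omitting the common constant in (2), we have
$$\beta(m)b_g=g\cdot z(m)\pmod{O^k}.\tag{4}$$
By Proposition 3.2, $Z\cap O^k$ is spanned by the monomials in which some exponent exceeds $r-k$, or in which $y_e$ has exponent $r-k$. The remaining monomials of $Z$, together with the vectors $\beta(m)b_g$ for deep $m$ and $g\in G^*$, are independent modulo $O^k$. Formula (4) also holds for $g=e$, where both sides vanish.

**Proposition 4.4.** *If $r$ is odd and $n\ge4$, then $\beta$ and $F_2$ determine $G$.*

*Proof.* Here $r-k=k-1\ge1$.

**The elements.** Clearly $\beta(u_h^k)=0$. For any other shallow monomial $m$ of degree $k$, the largest exponent in $z(m)$ is $k-1$, and at most three variables attain it. Since $n\ge4$, some translate $g\cdot z(m)$ has $y_e$-exponent below $k-1$. Hence $\beta(m)\ne0$.

For fixed $g$, distinct $m$ give distinct monomials $g\cdot z(m)$. It follows that
$$\ker\beta=\langle u_h^k:h\in G^*\rangle .$$
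As $k\ge2$, the only $k$th powers in this space are the multiples of the individual $u_h^k$. We have recovered the set of lines $\mathbb Cu_h\subset T/B$, which is a copy of $G^*$. We have also recovered the shallow monomials, up to scalars.

**The multiplication.** Consider shallow monomials of degree $k$ that are not $k$th powers. Call two distinct such monomials $m,m'$ *partners* if $\beta(m)$ and $\beta(m')$ have the same image. By (4), this happens exactly when $z(m)$ and $z(m')$ lie in the same $G$-orbit.

Fix distinct $h,h'\in G^*$. Take $m=u_h^{k-1}u_{h'}$, so that $z(m)=(y_ey_h)^{k-1}y_{h'}$. It suffices to recover $h^{-1}$ and $h^{-1}h'$.

If $k\ge3$, then $m$ has exactly one partner, namely $u_{h^{-1}}^{k-1}u_{h^{-1}h'}$. This monomial displays both elements.

If $k=2$, we first recover inversion from $F_2$. For $s\in G^*$, put
$$N_s=F_2(B\cdot u_s)=\langle y_g^2y_{gs}:g\in G^*\rangle .$$
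These subspaces are independent, and $F_2(u_h^2)=6y_ey_h^2$ is a nonzero element of $N_{h^{-1}}$. Changing $u_h$ by an element of $B$ changes $F_2(u_h^2)$ by an element of $N_h$. Thus $h$ is an involution exactly when $F_2(u_h^2)\in N_h$. Otherwise, $h^{-1}$ is the unique $s$ with $F_2(u_h^2)\in N_h+N_s$.

The translates of $y_ey_hy_{h'}$ that contain $y_e$ correspond to
$$m,\qquad m'=u_{h^{-1}}u_{h^{-1}h'},\qquad m''=u_{h'^{-1}}u_{h'^{-1}h}.$$
If two of these coincide, then $\{e,h,h'\}$ has a nontrivial stabilizer under translation, so it is a subgroup of order three. In that case $m$ has no partners, and $h^{-1}h'=h$.

Otherwise $m'$ and $m''$ are the two partners of $m$. They are distinguished by the conditions $u_{h^{-1}}\mid m'$ and $u_{h'^{-1}}\mid m''$. Indeed, if the opposite assignment also worked, both would equal $u_{h^{-1}}u_{h'^{-1}}$. We read $h^{-1}h'$ from $m'$. ∎

**Proposition 4.5.** *If $r$ is even, then $\beta$ determines $G$.*

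*Proof.* Here $r-k=k$. Put $\epsilon_h=u_h^k$. By (4),
$$\beta(\epsilon_h)b_g=(y_gy_{gh})^k=\beta(\epsilon_{h^{-1}})b_{gh},\tag{5}$$
and this vector vanishes exactly when $e\in\{g,gh\}$. For any other shallow $m$ and $g\in G^*$, the monomial $g\cdot z(m)$ has $y_g$ as its only variable of exponent $k$. It is therefore nonzero modulo $O^k$, and it determines $(g,m)$.

Hence the kernel of the linear map $b\otimes m\mapsto\beta(m)b$ is
$$K=\langle b_g\otimes\epsilon_h-b_{gh}\otimes\epsilon_{h^{-1}}:g\in G,\ h\in G^*\rangle .$$
In particular, $b_{h^{-1}}\otimes\epsilon_h\in K$. So we recover $E=\langle\epsilon_h\rangle$ as the smallest subspace with $K\subset B\otimes E$.

**Pairs of inverse elements.** Consider the algebra
$$\mathcal A=\{\psi\in\operatorname{End}(E):(1\otimes\psi)K\subset K\}.$$
By (5), the vectors $\epsilon\in E$ with $b_{h^{-1}}\otimes\epsilon\in K$ are exactly the multiples of $\epsilon_h$. So every $\psi\in\mathcal A$ is diagonal in the basis $(\epsilon_h)$.

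If $h^2\ne e$, then (5) with $g=h$ forces equal eigenvalues on $\epsilon_h$ and $\epsilon_{h^{-1}}$. Conversely, every diagonal map with these equalities preserves $K$. The two-dimensional common eigenspaces of $\mathcal A$ are therefore the planes $\langle\epsilon_h,\epsilon_{h^{-1}}\rangle$, with $h$ of order at least three.

**The two lines in each plane.** Let $h$ have order $o\ge3$, and let $[\lambda:\mu]\in\mathbb P^1$. A vector $\sum c_gb_g$ lies in the kernel of $\beta(\lambda\epsilon_h-\mu\epsilon_{h^{-1}})$ exactly when
$$\lambda c_g=\mu c_{gh}\qquad\text{whenever }g,gh\in G^* .$$
On $\{h,\dots,h^{o-1}\}$, these equations always have a one-dimensional solution space. On each other coset $\{g,gh,\dots,gh^{o-1}\}$, they have a nonzero solution exactly when $\lambda^o=\mu^o$.

If the kernel dimension is constant for one of our planes, then $h$ generates $G$. In that case $G$ is cyclic of order $\dim B+1$, and we are done.

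Otherwise, in each projectivized plane we recover the set where the dimension jumps. In the coordinate $\lambda/\mu$, it is the set of $o$th roots of unity. A Möbius transformation that permutes this set preserves the unit circle, so it preserves or reverses their cyclic order. Since $o\ge3$, it has the form $z\mapsto\zeta z^{\pm1}$. Some of these transformations have order at least three, and those fix exactly $0$ and $\infty$.

We have now recovered the lines $\mathbb C\epsilon_h$ for all $h$ of order at least three, together with their pairing by inversion.

**The relations.** For such an $h$ and a subspace $A\subset B$, define
$$A^h=\beta(\epsilon_{h^{-1}})^{-1}\bigl(\beta(\epsilon_h)A\bigr).$$
This depends only on the two lines just recovered. The kernel of $\beta(\epsilon_{h^{-1}})$ is $\mathbb Cb_h$. So (5) gives, for every $I\subset G$,
$$\langle b_g:g\in I\rangle^h=\langle b_{gh}:g\in I\cup\{e\}\rangle .$$
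Starting from $A=0$ and applying the letters of a word $(h_1,\dots,h_j)$ in order, we obtain
$$\langle b_{h_1\cdots h_j},\ b_{h_2\cdots h_j},\ \dots,\ b_{h_j}\rangle .$$
This space has dimension less than $j$ exactly when some nonempty consecutive subword has product $e$.

We can thus recognize the words that have this property while none of their proper consecutive subwords do. These words have product $e$, and they include every $(h,h^{-1})$. Any word with product $e$ reduces to the empty word by repeatedly deleting them. They are therefore defining relations for $G_0$. Lemma 2.4 completes the proof. ∎

### 4.4 Isomorphism type of the neurovariety

**Theorem 4.6.** *Let $\mathbb K$ have characteristic zero. Let $G,G'$ be nontrivial finite groups, and let $L,L',r,r'\ge2$. Then $\mathcal V(G,L,r)$ and $\mathcal V(G',L',r')$ are isomorphic as affine varieties over $\mathbb K$ if and only if*
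$$G\cong G',\qquad L=L',\qquad r=r' .$$

*Proof.* Sufficiency is clear. For necessity, note that both varieties are defined over $\mathbb Q$. An isomorphism between them is defined over a finitely generated field, which embeds in $\mathbb C$. So we may assume $\mathbb K=\mathbb C$. By Lemma 2.3, we may assume that the isomorphism is linear.

The two varieties then share three numbers:

- the dimension $L(n-1)+1$;
- the dimension $\binom{n-1+d}{n-1}$ of their span;
- the largest dimension of an isotropic subspace at a general point.

By Proposition 4.2(1), either $n=n'$ or, after exchanging the two sides, $n=r=2$ and $n'=3$. In the second case, equality of the span dimensions reads $2^{L-1}+1=\binom{d'+2}{2}$, that is, $2^L=d'(d'+3)$. This is impossible, since one factor on the right is odd and greater than one.

Hence $n=n'$. The dimension now gives $L=L'$. The span gives $d=d'$, and so $r=r'$. Finally, Theorem 4.3 gives $G\cong G'$. ∎

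The Kronecker parametrization of [HPL26] is
$$\varphi_\theta=\theta_1^{\otimes r^{L-1}}*\theta_2^{\otimes r^{L-2}}*\cdots*\theta_L\in\mathbb K[G^d],$$
where the smaller groups are embedded diagonally. Let $\mathcal V_\varphi(G,L,r)$ be the closure of its image. It also has dimension $L(n-1)+1$ [HPL26, Theorem 4.1].

**Corollary 4.7.** *Theorems 4.1 and 4.3 hold for $\mathcal V_\varphi$. In particular, $\mathcal V_\varphi(G,L,r)\cong\mathcal V_\varphi(G',L,r)$ implies $G\cong G'$.*

*Proof.* The map $\varphi$ is given by the recursion of §3, with $x_g$ replaced by $g^{-1}\in\mathbb C[G]$ and powers replaced by tensor powers. An element $g$ acts by diagonal right multiplication by $g^{-1}$, so the reduction to $a_L=e$ is unchanged. Formula (2) holds with symmetrized tensors in place of monomials.

The linear map $\Lambda(g_1,\dots,g_d)=x_{g_1^{-1}}\cdots x_{g_d^{-1}}$ sends each of these tensors, and each derivative, to its counterpart for $\Phi$. Hence Proposition 3.2 holds for $\varphi$. Moreover, a subspace isotropic for $\varphi$ is isotropic for $\Phi$, so Lemma B.1 holds too.

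All other steps in the proofs of Theorems 4.1 and 4.3 use only (1), (2) and these two statements. The last assertion follows from Lemma 2.3 as before. ∎

### 4.5 Birational type of the neurovariety

Noether's problem asks whether the quotient variety $\mathbb K[G]/G$ of the regular representation is rational.

**Theorem 4.8.** *Over any field $\mathbb K$ of characteristic zero, $\mathcal V(G,L,r)$ is birational to*
$$\bigl(\mathbb P(\mathbb K[G])/G\bigr)^{L-1}\times\mathbb A^n .$$
*Over $\mathbb C$, it is rational when $G$ is abelian. For every prime $p$, there is a $p$-group for which it is not stably rational for any $L,r\ge2$.*

*Proof.* By [HPL26, Theorem 4.9], applied over $\overline{\mathbb K}$, a general fiber of $\mathbb P(\mathbb K[G])^L\dashrightarrow\mathbb P\mathcal V$ consists of the tuples
$$(\theta_1*g_1,\ g_1^{-1}*\theta_2*g_2,\ \dots,\ g_{L-1}^{-1}*\theta_L),\qquad g_l\in G.$$
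In the birational coordinates $\eta_l=\theta_1*\cdots*\theta_l$, these become $(\eta_1*g_1,\dots,\eta_{L-1}*g_{L-1},\eta_L)$. We obtain a dominant, generically injective map
$$\bigl(\mathbb P(\mathbb K[G])/G\bigr)^{L-1}\times\mathbb P^{n-1}\dashrightarrow\mathbb P\mathcal V .$$
In characteristic zero, such a map is birational. Passing to the cone proves the first claim.

For abelian $G$, the action on $\mathbb C[G]$ is diagonalizable. The quotient is then toric, and hence rational.

Saltman [Sal84] constructed, for every $p$, a $p$-group such that the function field of $\mathbb C[G]/G$ has nonzero unramified Brauer group. Since $\mathbb C[G]/G$ is birational to $(\mathbb P(\mathbb C[G])/G)\times\mathbb A^1$, the neurovariety is birational to a product with $\mathbb C[G]/G$ as a factor. On smooth projective models, the projection to this factor has a section, so pullback on Brauer groups is injective. The neurovariety thus has nonzero unramified Brauer group, which rules out stable rationality. ∎

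In particular, isomorphism cannot be weakened to birational equivalence in Theorem 4.6.

## 5 Conclusion and Outlook

We have determined when the group becomes visible in the geometry of a PGCNN. Up to order $\lceil r/2\rceil$, the fundamental forms see at most the order of the group and its number of involutions. One further order determines the group. As a result, distinct architectures have non-isomorphic neurovarieties, although many of them are birational.

Two questions remain. The first is to describe all linear automorphisms of the neurovariety, which include convolution of the input and of the output by invertible filters. The second concerns networks whose layers are indexed by coset spaces $G/H$. Different groups can then give the same spaces of filters, and one may ask whether the neurovariety determines the pattern of weight sharing.

## References

[BZ17] J. Bell, J. J. Zhang. An isomorphism lemma for graded rings. *Proc. Amer. Math. Soc.* 145 (2017). arXiv:1509.08812.

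[CW16] T. Cohen, M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[FRWY25] B. Finkel, J. I. Rodriguez, C. Wu, T. Yahl. Activation degree thresholds and expressiveness of polynomial neural networks. *Algebraic Statistics* 16 (2025).

[FS91] E. Formanek, D. Sibley. The group determinant determines the group. *Proc. Amer. Math. Soc.* 112 (1991), 649–656.

[GH79] P. Griffiths, J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* 12 (1979), 355–452.

[Gra26] G. Graziani. On the Euclidean distance degree of shallow polynomial networks. arXiv:2601.16071.

[HJ92] H.-J. Hoehnke, K. W. Johnson. The 1-, 2-, and 3-characters determine a group. *Bull. Amer. Math. Soc.* 27 (1992), 243–245.

[HPL26] Y. Hendi, D. Persson, M. Larfors. The geometry of polynomial group convolutional neural networks. arXiv:2603.29566, version of September 2026.

[JS93] K. W. Johnson, S. K. Sehgal. The 2-character table does not determine a group. *Proc. Amer. Math. Soc.* 119 (1993), 1021–1027.

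[KTB19] J. Kileel, M. Trager, J. Bruna. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.

[Lan99] J. M. Landsberg. On the infinitesimal rigidity of homogeneous varieties. *Compositio Math.* 118 (1999).

[MSM+25] G. L. Marchetti, V. Shahverdi, S. Mereta, M. Trager, K. Kohn. Algebra unveils deep learning: an invitation to neuroalgebraic geometry. arXiv:2501.18915.

[Sal84] D. J. Saltman. Noether's problem over an algebraically closed field. *Invent. Math.* 77 (1984), 71–84.

[SMBK26] V. Shahverdi, G. L. Marchetti, G. Bökman, K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645.

[SMK25] V. Shahverdi, G. L. Marchetti, K. Kohn. On the geometry and optimization of polynomial convolutional networks. *AISTATS*, 2025.

## A Proof of Proposition 3.2

We first describe the expansion of the network at the identity filters $a^\circ=(e,\dots,e)$. It is used again in Appendix B.

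**Notation.** Take the complete $r$-ary tree with leaves at level $1$ and root at level $L$. The subtree of a vertex at level $l$ has $r^{l-1}$ leaves. Expanding (1) at $a^\circ$ writes $p_g$ as a sum over all labelings of the vertices by elements of $G$ in which the root has label $g$. The term of a labeling is the product of the following factors.

- A non-root vertex at level $l$ with label $h\ne e$ is called *marked*, and contributes $t_{l,h}$.
- Each leaf contributes the variable $x$ indexed by the product of the labels on the path from the root to that leaf.

The same rule gives $f$ if the root may carry any label and is treated like the other vertices.

*Proof of Proposition 3.2.* All the vectors depend polynomially on $a$, so it suffices to prove independence at $a^\circ$. There $y_g=x_g^{r^{L-2}}$. The monomials in the $y_g$ are thus independent, and $Z$ is spanned by the monomials of $S_d$ whose exponents are all divisible by $r^{L-2}$. If $L=2$, there are no deep monomials, so assume $L\ge3$.

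Let $m=\prod\partial_{l,h}^{\alpha_{l,h}}$ be deep of degree at most $k$, and put $\omega(m)=\sum\alpha_{l,h}r^{l-1}$. Then
$$\omega(m)\le(k-1)r^{L-2}+r^{L-3}<d/2 .\tag{6}$$
Indeed, $k-1\le(r-1)/2$ and $r^{L-3}\le r^{L-2}/2$. Equality in the first requires odd $r$, and equality in the second requires $r=2$.

The derivative $D_mp_g$ is a positive combination of the monomials of labelings with $\alpha_{l,h}$ marks $h$ at level $l$. The subtrees of the marked vertices contain at most $\omega(m)$ leaves, and every other leaf contributes $x_g$.

When these subtrees are disjoint, the monomial is
$$M_{g,m}=x_g^{\,d-\omega(m)}\prod_{h\in G^*}x_{gh}^{\sum_l\alpha_{l,h}r^{l-1}} .$$
This case occurs, because $\deg m<r$ allows us to put the marks in different branches at the root. When the subtrees are not disjoint, the exponent of $x_g$ is strictly larger than $d-\omega(m)$.

Since $\alpha_{l,h}\le k<r$, the $\alpha_{l,h}$ are the base-$r$ digits of the exponent of $x_{gh}$ in $M_{g,m}$. So, for fixed $g$, the monomial $M_{g,m}$ determines $m$. Also $M_{g,m}\notin Z$, because $m$ is deep.

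Suppose that a nontrivial combination of the deep derivatives lies in $Z$. Among its terms, choose $(g,m)$ with $\omega(m)$ largest. By (6), every monomial of $D_{m'}p_{g'}$ has $x_{g'}$-exponent above $d/2$, so $M_{g,m}$ occurs in no term with $g'\ne g$. By maximality of $\omega(m)$ and the previous two paragraphs, it occurs in no other term with $g'=g$. It therefore survives in the combination, which contradicts $M_{g,m}\notin Z$. ∎

## B Proof of Proposition 4.2

Throughout this appendix, $r=2$. We need two lemmata. The first confines large isotropic subspaces to the last two layers, and the second bounds their dimension there.

**Lemma B.1.** *For general $a$, every isotropic subspace of dimension at least three lies in $T^+$.*

*Proof.* We may assume $L\ge3$. Let $\Omega$ be the open set of $a$ on which the independence in Proposition 3.2 holds. It contains $a^\circ$, and $Z+O^1$ has constant dimension on it. For $a\in\Omega$, let $\bar F$ be the second derivative of $f$ modulo $Z+O^1$. It vanishes on $\operatorname{Sym}^2T^+$.

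Write the points of the blow-up of $\mathbb PT$ along $\mathbb PT^+$ as
$$([w],[\tau w+v]),\qquad 0\ne w\in T^-,\quad 0\ne(\tau,v)\in\mathbb C\oplus T^+ .$$
Let $\Sigma_a$ be the subset defined by
$$\bar F\bigl(w\cdot(\tau w+2v)\bigr)=0 .\tag{7}$$
An isotropic subspace of dimension at least three that is not contained in $T^+$ gives $\dim\Sigma_a\ge2$, by taking $\tau=1$. The $\Sigma_a$ are the fibers of a closed subset of the product of $\Omega$ with a projective variety. By semicontinuity of fiber dimension, it suffices to prove $\dim\Sigma_{a^\circ}\le1$.

**The equations at $a^\circ$.** Set $x_e=1$. Take a solution of (7), and let $l\le L-2$ be the lowest layer in which $w$ is nonzero. Let $\nu=(\nu_h)$ be the component of $w$ in that layer. For $1\le j\le L-l$, let $\eta_j=(\eta_{j,g})$ be the component of $\tau w+v$ in layer $l+j$.

All monomials that occur in (7) are monomials in the $\xi_g=x_g^{2^{l-1}}$. Those with an odd exponent come only from the terms $\tau\nu^2+2\sum_j\nu\eta_j$. Among monomials with an odd exponent, only the $\xi_g$ themselves lie in $Z+O^1$, and this space is spanned by monomials.

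In the tree expansion, the subtrees of two marked vertices are either disjoint or nested. This gives the following contributions, each with a positive coefficient.

| Product | Disjoint subtrees | Nested subtrees |
|---|---|---|
| $\tau\nu_h\nu_g$ | $\xi_h\xi_g$ | none |
| $\nu_h\eta_{j,g}$ | $\xi_h\xi_g^{2^j}$, if $l+j<L$ | $\xi_g^{2^j-1}\xi_{gh}$ |

Compare the coefficients of $\xi_h\xi_g^2$, of $\xi_g^{2^j-1}\xi_{gh}$, and of $\xi_g^3$. Since $2^i+1=2^j-1$ only for $(i,j)=(1,2)$, we obtain
$$\begin{aligned}
\nu_h\eta_{1,g}&=0&&\text{if }g\ne h,\\
\nu_h\eta_{2,g}&=0&&\text{if }g\ne h^{-1},\\
\nu_h\eta_{j,g}&=0&&\text{if }j\ge3,\\
\kappa\,\nu_g\eta_{1,g}+\kappa'\,\nu_{g^{-1}}\eta_{2,g}&=0&&\text{for all }g\in G^*,
\end{aligned}$$
where $\kappa,\kappa'>0$ are constants. In particular, $\eta_j=0$ for $j\ge3$.

**The solutions.** Suppose that $\nu$ has two nonzero entries $\nu_h,\nu_{h'}$. Then all $\eta_j$ vanish. This forces $\tau\ne0$, since otherwise $v=0$ as well. The coefficient of $\xi_h\xi_{h'}$ is then nonzero, which contradicts (7).

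So $\nu$ has a single nonzero entry $\nu_h$. Then $\eta_1$ is supported at $h$ and $\eta_2$ at $h^{-1}$. The last equation, at $g=h^{-1}$, expresses $\eta_{2,h^{-1}}$ as a fixed multiple of $\eta_{1,h}$. Hence $\eta=(\eta_j)$ lies in a one-dimensional space that depends only on $(l,h)$, and $\eta=0$ if $\eta_1=0$.

If $\tau\ne0$, the solution is determined by $[\tau w+v]=[\tau\nu+\eta]$. This point lies on one of finitely many projective lines.

If $\tau=0$, then $\eta=v\ne0$, so $\eta_1\ne0$. Since $v\in T^+$, this gives $l=L-2$ and $w=\nu$. There are finitely many such solutions. Thus $\dim\Sigma_{a^\circ}\le1$. ∎

**Lemma B.2.** *Let $n\ge4$, and let $P\subset T^+$ be isotropic and not contained in $B$. Then*
$$\dim P\le\max\bigl(1+\lfloor n/2\rfloor,\ \lceil n/2\rceil+\lfloor n/4\rfloor\bigr).$$

*Proof.* We use the coordinates $(s,c)$ and the quadrics (3). Let $P_U\ne0$ be the projection of $P$ to $U$, and let $P_B=P\cap B$. Then $\dim P=\dim P_U+\dim P_B$. The *support* of a subspace of $U$ is the set of $g$ for which $s_g$ does not vanish identically on it.

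**The projection.** Fix $h\in G^*$, choosing an involution if $n$ is even. Let $P'\subset P_U$ be defined by $s_h=s_{h^{-1}}=0$, and let $I$ be its support together with $e$.

The quadric $Q_{g,gh}$ gives $s_gs_{gh}=0$ on $P'$ whenever $g,gh\in G^*$. Also $h^{\pm1}\notin I$. Hence $I$ and $Ih$ are disjoint, and $\dim P'\le|I|-1\le\lfloor n/2\rfloor-1$. The codimension of $P'$ in $P_U$ is at most two, and at most one when $n$ is even. Therefore
$$\dim P_U\le\lceil n/2\rceil .$$

**The intersection.** Polarizing $Q_{g,gh}$ gives
$$c_gs_h+c_{gh}s_{h^{-1}}=0\qquad(c\in P_B,\ s\in P_U,\ g,h,gh\in G^*).\tag{8}$$
Suppose that some $s\in P_U$ has $s_h\ne0=s_{h^{-1}}$. Then $c_g=0$ for $g\ne h^{-1}$, so $\dim P_B\le1\le\lfloor n/4\rfloor$, and we are done.

Otherwise, $s_h$ and $s_{h^{-1}}$ have the same kernel on $P_U$ for every $h$. The support $J$ of $P_U$ is then closed under inversion, and it contains at least $\dim P_U$ distinct sets $\{h,h^{-1}\}$. The subgroup $H$ generated by $J$ has order at least two. If $\dim P_U\ge2$, it has order at least four.

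Consider the Cayley graph on $G$ with edges $\{g,gh\}$, $h\in J$, and delete the vertex $e$. By (8), a vector of $P_B$ is determined by one coordinate in each connected component. Every finite connected graph has a vertex that is not a cut vertex, so a vertex-transitive one has no cut vertex. There are thus $n/|H|$ components.

It follows that $\dim P_B\le\lfloor n/2\rfloor$ if $\dim P_U=1$, and $\dim P_B\le\lfloor n/4\rfloor$ otherwise. ∎

*Proof of Proposition 4.2 for $r=2$.* The space $B$ is isotropic. By Lemma B.1, it suffices to examine subspaces of $T^+$.

If $n=2$, there are no quadrics (3), so the plane $T^+$ is isotropic. If $n=3$, the only quadric is $s_1s_2+c_1s_1+c_2s_2$. It is nondegenerate in four variables, so isotropic subspaces have dimension at most two. The bound in Lemma B.2 is at most $n-1$ for $n\ge4$, and at most $n-2$ for $n\ge6$. This proves parts 1 and 2.

For $G=\mathbb Z_2\times\mathbb Z_2$, number the involutions $1,2,3$. Then
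$$Q_{i,j}=s_is_j+(c_i+c_j)s_l\qquad\text{for }\{i,j,l\}=\{1,2,3\}.$$
Besides $B$, the three subspaces $\{s_i=s_j=c_i+c_j=0\}$ are isotropic of dimension three.

For $G=\mathbb Z_4$, the quadrics are
$$\begin{aligned}
Q_{1,2}&=s_1(s_2+c_1)+c_2s_3,\\
Q_{2,3}&=s_3(s_2+c_3)+c_2s_1,\\
Q_{1,3}&=s_1s_3+(c_1+c_3)s_2 .
\end{aligned}$$
Put $v=u_2-b_1-b_3$. The first two quadrics have rank four, with radicals $\langle v,b_3\rangle$ and $\langle v,b_1\rangle$, while $Q_{1,3}(v)\ne0$.

Let $P$ be isotropic of dimension three. Then $P+\mathbb Cv$ has dimension four, and $Q_{1,2}$ and $Q_{2,3}$ vanish on it. It must therefore contain both radicals, and hence $b_1$ and $b_3$. Polarizing $Q_{1,2}$ against $b_1$ and $Q_{2,3}$ against $b_3$ gives $s_1=s_3=0$ on $P$. The remaining equation is $(c_1+c_3)s_2=0$, which leaves exactly two subspaces. This proves part 3. ∎
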